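\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\scope}{\mathrm{sc}}
\DeclareMathOperator{\rank}{rank}

\title{On the Cost of Representing Mixtures by\\ Squared Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic circuit can be made non-negative by restricting its weights (\emph{monotone} circuits) or by squaring its output (\emph{squared} circuits). Wang and Van den Broeck proved that monotone circuits can be exponentially smaller than squared circuits, provided that the squared circuit is structured-decomposable, exact, and a single real square. We show that each of these conditions can be removed. Our main result is a mixture of two product distributions over $d$ Boolean variables that requires squared decomposable circuits of size $\Omega(2^d/d)$, and $\Omega(2^d/\log d)$ at polynomial depth. Size $O(2^d)$ always suffices, so this is close to the largest possible gap. A bound of $\Omega(2^{d/2})$ holds with no structural assumption at all, even with division. We then prove two separations under approximation. Reaching total variation distance $\epsilon$ from a mixture of $O(\log^2(1/\epsilon))$ product distributions can require structured squared circuits of size $\epsilon^{-\Omega(1)}$. Over continuous variables, approximating a mixture of $m$ product densities within a factor $\Lambda$ by a sum of $k$ complex squared decomposable circuits can require size $2^{\Omega(\sqrt{m/(k\Lambda)})}$, whereas linear size suffices once $\Lambda\ge\lceil m/k\rceil$.
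\end{abstract}

\section{Introduction}

Tractable probabilistic models give up some freedom in their architecture in return for exact inference. To choose between two such models, one needs to know which distributions each can represent compactly. This question is usually posed for probabilistic circuits (PCs), which are computation graphs of weighted sums and products \citep{choi2020}.

There are two main ways to ensure that a PC defines a non-negative function. \emph{Monotone} PCs use only non-negative parameters. \emph{Squared} PCs use arbitrary real parameters and square the output, which can save an exponential factor in size \citep{loconte2024}. \citet{wang2025} and \citet{loconte2025} showed that squaring can also cost an exponential factor.

Those lower bounds leave three ways in which squared circuits might still simulate monotone ones. First, they assume structured decomposability, and some squared circuits are now known to be tractable without it \citep{loconte2026}. Second, they require exact equality, and the function of \citet{wang2025} is easy to approximate to very high accuracy. Third, they concern a single real square, while current models use complex parameters or sums of several squares.

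In this work, we prove exponential separations in all three settings. Each hard distribution is a mixture of fully factorized distributions, the simplest kind of monotone PC. Our contributions are the following:
\begin{itemize}
\item We give a two-component mixture over $d$ Boolean variables whose real square roots all need decomposable circuits of size $\Omega(2^d/d)$, and arbitrary circuits of size $\Omega(2^{d/2})$. For decomposable circuits of polynomial depth, our bound is optimal up to a factor $O(\log d)$ (Section~\ref{sec:unstructured}).
\item For structured circuits over Boolean variables, we prove a superpolynomial separation at every superpolynomially small total variation error, and an exponential one at exponentially small error (Section~\ref{sec:tv}).
\item Over continuous variables, we prove a separation that simultaneously allows unstructured circuits, complex parameters, polynomially many squares and a polynomial approximation factor. For compatible structured circuits, it holds for a Gaussian mixture (Section~\ref{sec:mult}).
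\end{itemize}
The closest earlier results are Theorem~2 of \citet{wang2025} and the concurrent separations of \citet{loconte2025}. The counting step in our first proof is due to \citet{shoup1997}. Section~\ref{sec:related} gives the sources of the other tools we use.

\section{Preliminaries}

\paragraph{Notation} We write $\bm V=\{V_1,\dots,V_d\}$ for the variables and $\bm v$ for an assignment. The $i$-th prime is $q_i$, and $[T]=\{1,\dots,T\}$. For Boolean vectors, $|\bm z|$ is the number of ones and $\wedge$ is the coordinatewise AND. The Euclidean norm is $\|\cdot\|$.

\begin{definition}[Probabilistic Circuit]
A PC $\C$ is a rooted DAG in which each node $n$ computes a function $f_n$. An input node computes an arbitrary real function of one variable. A product node multiplies its children, and a sum node takes a linear combination of its children with real weights. The \emph{scope} $\scope(n)$ is the set of variables of the input nodes at or below $n$. The root is an internal node with scope $\bm V$, and its function is $f_\C$. The \emph{size} $|\C|$ is the number of edges, and the \emph{depth} is the length of a longest path.
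\end{definition}

A PC is \emph{monotone} if its weights and input functions are non-negative. In a \emph{complex} PC they may take complex values. PCs are real unless we say otherwise.

\begin{definition}[Structural Properties]
A PC is \emph{smooth} if the children of each sum node have equal scopes, and \emph{decomposable} if the children of each product node have disjoint scopes. It is \emph{structured-decomposable}, or \emph{structured}, if it has both properties and all non-unary product nodes with a given scope split that scope identically. Several structured PCs are \emph{compatible} if this last condition also holds across the circuits.
\end{definition}

By a \emph{mixture of $m$ products} we mean a function $\sum_{i=1}^m\prod_{j=1}^d g_{ij}(V_j)$ with all $g_{ij}\ge0$. It is computed by a structured monotone PC of size $m(d+1)$.

\section{Expressive Efficiency of Monotone and Unstructured Squared Circuits}\label{sec:unstructured}

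A squared PC represents the distribution proportional to $f_\C^2$. To represent $p$, the circuit must therefore compute $\pm\sqrt{p}$ up to scale, with a free choice of sign at each assignment. Let $\mathrm{bin}(\bm V)=\sum_i2^{i-1}V_i$. The result that we strengthen is the following.

\begin{theorem}\label{thm:known}\citep{wang2025}
The function $p=\mathrm{bin}(\bm V)+1$ over $d$ Boolean variables has a structured monotone PC of polynomial size, but every structured PC $\C$ with $f_\C^2=p$ has size $2^{\Omega(d)}$.
\end{theorem}

Their proof gives size $2^{(1/8-o(1))d}$ by bounding the rank of $f_\C$ across one partition of the variables. Such a rank is at most $2^{d/2}$, and it can be exponential for a small unstructured circuit. We avoid rank altogether and obtain a nearly maximal bound.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
For every $d\ge4$ there is a positive integer $t$ with $O(d^2\log^2d)$ bits such that the following holds for the mixture of two products
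\[
p(\bm V)=t+\prod_{i=1}^d q_i^{V_i}
\]
over Boolean variables. Let $c>0$, and let $\C$ be a PC with $f_\C(\bm v)^2=c\,p(\bm v)$ on $M$ assignments $\bm v$.
\begin{enumerate}
\item[(i)] If $\C$ is decomposable and has depth $\Delta$, then $|\C|\ge M/(8\log_2(18d\Delta))$.
\item[(ii)] With no assumption on $\C$, we have $|\C|\ge\sqrt{M/40}$. This remains true if $\C$ has division nodes whose denominators are nonzero on those assignments.
\end{enumerate}
In particular, $f_\C^2\propto p$ requires size $\Omega(2^d/\log d)$ for decomposable PCs of polynomial depth, $\Omega(2^d/d)$ for all decomposable PCs, and $\Omega(2^{d/2})$ for arbitrary circuits.
\end{restatable}
\begin{proof}
(Sketch; full proofs are in Appendix~\ref{apx:proofs}.) For most $t$ in a suitable range, each value $p(\bm v)$ contains, to an odd power, a prime that divides no other value. Whatever the signs, the $2^M$ subset products of the square roots are then linearly independent over $\Q$. These products are also values of integer polynomials of bounded degree in the $O(|\C|)$ parameters of the circuit. Counting monomials gives the bounds.
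\end{proof}

Every function of $d$ Boolean variables has a structured PC of size $O(2^d)$ and depth $O(d)$, given by its complete decision tree. So at polynomial depth, no choice of function can improve our bound by more than a factor $O(\log d)$. Two components are also the fewest possible, since the square root of a single product is a product.

The argument applies to the function of Theorem~\ref{thm:known} as well.

\begin{restatable}{corollary}{corBinary}\label{cor:binary}
If $f_\C^2\propto\mathrm{bin}(\bm V)+1$, then $|\C|=\Omega(2^{d/2}/\sqrt d)$. If $\C$ is also decomposable, then $|\C|=\Omega(2^d/d^2)$.
\end{restatable}

The function in Theorem~\ref{thm:main} is the squared modulus of $\sqrt t+\mathrm{i}\prod_jq_j^{V_j/2}$. The theorem thus also gives a nearly maximal gap between complex and real squared circuits. To obtain a lower bound against complex circuits, we will need a different function.

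\section{Towards Separations that Survive Approximation}\label{sec:approx}

Theorems~\ref{thm:known} and~\ref{thm:main} use arithmetic properties of the exact probabilities, and such hardness can disappear under rounding. Consider $\mathrm{bin}(\bm V)+1$. Once the position of the highest nonzero bit is fixed, its value varies by a factor of at most two. A Taylor polynomial of degree $O(\log(1/\epsilon))$ then gives its square root with relative error $\epsilon$. A structured PC can evaluate these polynomials by carrying the powers of the partial sums of $\mathrm{bin}(\bm V)$, in total size $O(d^2\log^2(1/\epsilon))$. This is polynomial even for $\epsilon=2^{-d}$.

In this section we give mixtures that remain hard, first under total variation error and then under multiplicative error.

\subsection{Total Variation Distance}\label{sec:tv}

For non-negative, nonzero functions $p,\tilde p$ on a finite domain, let $\mathrm{TV}(p,\tilde p)$ be half the $\ell_1$ distance between their normalizations. The polylogarithmic dependence on $1/\epsilon$ seen above is impossible in general.

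\begin{restatable}{theorem}{thmTV}\label{thm:tv}
There is a constant $c>0$ such that, for all $d$ and all $\epsilon$ with $2^{-d}\le\epsilon\le c$, there is a mixture $p$ of $O(\log^2(1/\epsilon))$ products over $d$ Boolean variables for which every structured PC $\C$ with $\mathrm{TV}(p,f_\C^2)\le\epsilon$ has size at least $\epsilon^{-c}$.
\end{restatable}
\begin{proof}
(Sketch) We take $p=h^2+\delta^2$, where $h$ counts the edges induced by a vertex set in an expander and $\delta$ is small. Any square root is within $O(\delta^2)$ of an integer, except where $h=0$, where it is $\pm\delta$. Across a balanced partition, these exceptional entries form a large triangular pattern. Reading entries modulo $1$ shows that all subset sums of the corresponding rows are well separated. A space of low dimension cannot contain so many separated vectors of bounded norm.
\end{proof}

For any fixed $0<\gamma\le1$, taking $\epsilon=2^{-\gamma d}$ gives a monotone PC of size $O(d^3)$ and a lower bound of $2^{\Omega(d)}$. This is the conclusion of Theorem~\ref{thm:known} with equality replaced by approximation.

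\subsection{Complex Parameters and Sums of Squares}\label{sec:mult}

We now allow the model $\sum_{r=1}^k|f_{\C_r}|^2$, where the $\C_r$ are complex PCs. With compatible circuits, this is the sum of compatible squares (SOCS) model of \citet{loconte2025}. The variables in this subsection are real-valued.

\begin{definition}[Multiplicative Approximation]
For $\Lambda\ge1$, a function $\tilde p$ is a \emph{$\Lambda$-approximation} of $p$ if there is $c>0$ with $c\,p\le\tilde p\le\Lambda c\,p$ almost everywhere.
\end{definition}

This notion controls the log-density uniformly, and it guarantees that every conditional probability is correct within a factor $\Lambda$, however unlikely the evidence.

A mixture $p=\sum_{i=1}^mp_i$ of products has a simple approximation by $k\le m$ squares. Split the components into $k$ groups of at most $\lceil m/k\rceil$, and let $\C_r$ compute the sum of $\sqrt{p_i}$ over group $r$. These circuits are compatible and have total size $m(d+1)$. By Cauchy--Schwarz, they give an $\lceil m/k\rceil$-approximation. We show that improving on this by any polynomial factor can have an exponential cost.

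\begin{restatable}{theorem}{thmMult}\label{thm:mult}
Let $\C_1,\dots,\C_k$ be complex PCs over $\R^d$, with arbitrary input functions, such that $\sum_r|f_{\C_r}|^2$ is a $\Lambda$-approximation of $p$. Then
\[
\sum_{r=1}^k|\C_r|\;\ge\;\frac1{16}\cdot2^{\frac1{20}\sqrt{m/(k\Lambda)}}
\]
in each of the following cases, where $p$ is a mixture of $m$ products.
\begin{enumerate}
\item[(i)] The $\C_r$ are decomposable, $d\ge2$, $m\ge1$, and $p(\bm v)=\sum_{i=1}^m\prod_{j=1}^de^{-v_j^2}\cos^2(\sqrt{q_i}\,v_j)$.
\item[(ii)] The $\C_r$ are structured and compatible, $d\ge3$, $m=\lfloor d/3\rfloor$, and $p$ is the Gaussian mixture $\sum_{i=1}^m\exp(-\|\bm v-\bm\mu_i\|^2/2)$ with $\mu_{ij}=(j/d)^i$.
\end{enumerate}
\end{restatable}
\begin{proof}
(Sketch) Small circuits have small rank across a suitable partition. The difficulty is that the signs and phases of their outputs can vary arbitrarily. Using Ramsey's theorem, we find assignments on which each component of $p$ is either switched on or negligible, and the rescaled outputs depend only on the set $\bm z\in\{0,1\}^m$ of components switched on. This yields a vector $P$ of sparse polynomials with $|\bm z|\le\|P(\bm z)\|^2\le\Lambda|\bm z|$. In some direction, $P$ initially grows linearly with $|\bm z|$. Bernstein's inequality shows that slowing to square-root growth requires high degree, even after a random restriction, and hence many monomials.
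\end{proof}

Thus the size is $2^{m^{\Omega(1)}}$ whenever $k\Lambda\le m^{1-\Omega(1)}$. For these mixtures, the smallest value of $k\Lambda$ attainable at size polynomial in $m$ lies between $\Omega(m/\log^2m)$ and $m$, provided that $d$ is polynomial in $m$. Also, for any integer $c\ge0$, case (i) with $m=d^{2c+2}$ gives a monotone PC of polynomial size that cannot be $d^c$-approximated by $d^c$ complex squares of decomposable circuits of size $2^{o(d)}$.

\section{Related Work}\label{sec:related}

\citet{glasser2019} separated non-negative matrix product states from Born machines for a fixed variable order. \citet{wang2025} and \citet{loconte2025} obtained exponential separations against all structured real squared circuits. Both build on lower bounds for the square root rank that use primes \citep{fawzi2015}. The complex analogue of that rank is the phaseless rank \citep{goucha2021}. In the opposite direction, \citet{goncalves2026} show that a structured squared circuit can be exponentially smaller than every decomposable monotone circuit. Together with Theorem~\ref{thm:main}, this makes monotone and real squared circuits incomparable when only decomposability is required. \citet{leland2025} study separations under approximation for other circuit classes, namely deterministic and non-deterministic PCs.

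Our proofs use several established tools. Counting the rational dimension of products of outputs is the method of \citet{shoup1997}. Square roots of primes were used as hard coefficients for polynomials by \citet{heintz1993} and \citet{baur1999}, and for matrices by \citet{lokam2006}. Lemma~\ref{lem:count} is a version of this method. The reduction from circuit size to rank follows \citet{martens2014} and \citet{decolnet2021}. Our use of expanders follows the latter paper and \citet{loconte2024}, and the triangular structure of disjointness is standard \citep{dewolf2003}. For Theorem~\ref{thm:mult}, we use the identity between rank and monomial count from \citet{buhrman2001}, and symmetrization followed by a derivative bound as in \citet{nisan1994}.

\section{Conclusion}

Squaring can fail to simulate even the simplest monotone circuits. For exact representation by one real square, a mixture of two products is almost as hard as any distribution can be, and dropping structured decomposability does not help. Mixtures with more components remain hard under approximation, and over continuous variables they remain hard for complex parameters and many squares.

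Our results have limits. Theorem~\ref{thm:tv} gives no superpolynomial bound at constant total variation distance. Theorem~\ref{thm:mult} uses assignments of very low density, and our proof does not extend it to Boolean variables. Finally, a mixture of $m$ products is exactly a sum of $m$ squares. A separation from SOCS with an unrestricted number of squares, as asked for by \citet{loconte2025}, therefore requires deeper monotone circuits than those studied here.

\appendix
\section{Proofs}\label{apx:proofs}

\subsection{Unstructured Circuits}

\thmMain*
\begin{proof}
Call a list of positive integers \emph{independent} if each of them is divisible, to an odd power, by a prime that divides none of the others. Every sublist of an independent list is independent.

\paragraph{Choice of the Monotone Circuit} Put $H=q_1\cdots q_d$ and $L=\lceil\exp(5\ln^2H)\rceil$. Since $\ln H=O(d\log d)$, every $t\in[L]$ has $O(d^2\log^2d)$ bits. Also $L\ge H\ge2^d$ and $H\ge210>e^4$.

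\begin{lemma}\label{lem:shift}
For all but a fraction $6/H$ of the integers $t\in[L]$, the $2^d$ values $p(\bm v)$ are independent.
\end{lemma}
\begin{proof}
Call a positive integer \emph{bad} if it is a square times a product of distinct primes that are all at most $H$. We count bad integers by Rankin's trick. Let $\sigma=1-1/\ln H\ge3/4$. The number of bad integers up to $2L$ is at most
\[
\sum_{a\text{ bad}}(2L/a)^\sigma=(2L)^\sigma\,\zeta(2\sigma)\prod_{\ell\le H,\ \ell\text{ prime}}(1+\ell^{-\sigma}).
\]
Here $(2L)^\sigma\le2L\cdot L^{-1/\ln H}\le2LH^{-5}$ and $\zeta(2\sigma)\le\zeta(3/2)<3$. For $\ell\le H$ we have $\ell^{-\sigma}\le e/\ell$, so the product is at most $\exp(e\sum_{j=2}^H1/j)\le H^3$. Hence at most $6LH^{-2}$ integers up to $2L$ are bad.

Each $p(\bm v)$ is at most $L+H\le2L$. So at most $2^d\cdot6LH^{-2}\le6L/H$ choices of $t$ make some $p(\bm v)$ bad. For any other $t$, each $p(\bm v)$ is divisible to an odd power by a prime larger than $H$. That prime divides no other $p(\bm v')$, because $0<|p(\bm v)-p(\bm v')|<H$.
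\end{proof}

We fix any $t$ for which the values are independent.

\paragraph{Lower Bound Strategy} The next lemma limits the number of independent square roots that can be generated from a few real parameters. It follows the method of \citet{shoup1997}.

\begin{lemma}\label{lem:count}
Let $a_1,\dots,a_M$ be independent. Let $A_j,B_j$ be integer polynomials in $K\ge1$ variables, of degree at most $D$, where $D\ge1$. Suppose that some $\bm\theta\in\R^K$ satisfies $B_j(\bm\theta)\ne0$ and $A_j(\bm\theta)/B_j(\bm\theta)=\pm\sqrt{a_j}$ for every $j\in[M]$. Then $M\le2K\log_2(6D)$.
\end{lemma}
\begin{proof}
For $S\subseteq[M]$, let $G_S=\prod_{j\in S}A_j\prod_{j\notin S}B_j$. Then
\[
G_S(\bm\theta)=\pm\Big(\prod_{j=1}^MB_j(\bm\theta)\Big)\sqrt{\textstyle\prod_{j\in S}a_j}.
\]
By independence, the integers $\prod_{j\in S}a_j$ have distinct squarefree parts. Square roots of distinct squarefree positive integers are linearly independent over $\Q$ \citep{besicovitch1940}. So the numbers $G_S(\bm\theta)$, and therefore the polynomials $G_S$, are linearly independent over $\Q$. They have degree at most $DM$. Writing $\rho=M/K$, we get
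\[
2^M\le\binom{DM+K}{K}\le\big(e(D\rho+1)\big)^K.
\]
Since $\rho+1\le2\cdot2^{\rho/2}$ for all $\rho\ge0$, this gives $2^\rho\le eD(\rho+1)\le6D\cdot2^{\rho/2}$. Thus $\rho\le2\log_2(6D)$.
\end{proof}

\paragraph{Lower Bound} Let $s=|\C|\ge1$. The circuit has at most $s$ weights and at most $s$ input nodes. Let $\bm\theta$ list the weights, the two values of each input function, and the number $c^{-1/2}$. Its length is $K\le3s+1\le4s$. On each of the $M$ assignments we have $c^{-1/2}f_\C(\bm v)=\pm\sqrt{p(\bm v)}$. Fix one such $\bm v$. We bound the degree of the left-hand side as a function of $\bm\theta$.

(i) The value of a node $n$ whose subcircuit has depth $\Delta_n$ is an integer polynomial in $\bm\theta$ of degree at most $|\scope(n)|(\Delta_n+1)$. This holds at input nodes, which have degree one. At a product node the degrees add, and the scopes of the children are disjoint. At a sum node the degree is at most $1+|\scope(n)|\Delta_n$. Including the factor $c^{-1/2}$, the degree at the root is at most $d(\Delta+1)+1\le3d\Delta$. Lemma~\ref{lem:count}, with all $B_j=1$, gives $M\le8s\log_2(18d\Delta)$.

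(ii) Let $s_n$ be the number of edges in the subcircuit rooted at $n$. We claim that the value of $n$ is a ratio of integer polynomials of degree at most $2^{s_n}$, whose denominator is nonzero at $\bm\theta$. This holds at input nodes. If $n$ has $j$ children, each of their subcircuits has at most $s_n-j$ edges. Using a common denominator for the weighted sum, product or quotient gives degree at most $1+j2^{s_n-j}\le2^{s_n}$, and the denominator stays nonzero. Lemma~\ref{lem:count} with $D=2^s+1$ now gives $M\le8s(s+4)\le40s^2$.

For the last statement of the theorem, take $M=2^d$. In the decomposable case, either $s\ge2^d$, or $\Delta\le s<2^d$ and so $\log_2(18d\Delta)=O(d)$.
\end{proof}

\corBinary*
\begin{proof}
The proofs of (i) and (ii) use only that the $M$ values of $p$ are independent. The function $\mathrm{bin}(\bm V)+1$ takes every prime value up to $2^d$. These primes are independent, and there are $\Omega(2^d/d)$ of them by Chebyshev's bound.
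\end{proof}

\subsection{From Circuit Size to Rank}

The \emph{rank} of a function $f(\bm X,\bm Y)$ across the partition $(\bm X,\bm Y)$ is the least number of terms in an expression $f=\sum_iG_i(\bm X)H_i(\bm Y)$. The factors are real for real $f$ and complex for complex $f$. The remaining proofs use the following standard bounds, which we prove in the form we need.

\begin{lemma}\label{lem:rank}
The following hold for real and complex PCs.
\begin{enumerate}
\item[(a)] If $\C$ is decomposable, then $f_\C$ has rank at most $2|\C|$ across $(\{V_1\},\bm V\setminus\{V_1\})$.
\item[(b)] Let $\C_1,\dots,\C_k$ be structured and compatible, and let $\bm W\subseteq\bm V$ with $|\bm W|\ge2$. There is a partition $(\bm X,\bm Y)$ of $\bm V$, each side of which contains at least a third of $\bm W$, across which every $f_{\C_r}$ has rank at most $2|\C_r|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At most one child of a product node has $V_1$ in its scope. By induction, every node computes a linear combination of the constant $1$ and the input functions on $V_1$, with coefficients that depend only on the other variables. There are at most $|\C|+1\le2|\C|$ terms.

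(b) For each scope, fix an order on the parts into which it is split, and replace each non-unary product node by a chain of binary products in that order. This at most doubles the sizes. The scopes of all nodes now form one binary tree, with root $\bm V$ and singleton leaves. Starting at the root, move to a child containing at least as many variables of $\bm W$ as its sibling, and stop at the first scope $\bm X$ with $|\bm X\cap\bm W|\le\frac23|\bm W|$. Then $|\bm X\cap\bm W|\ge\frac13|\bm W|$. Put $\bm Y=\bm V\setminus\bm X$.

A binary product node whose scope strictly contains $\bm X$ has one child whose scope contains $\bm X$ and one whose scope avoids it. By induction, every node whose scope contains $\bm X$ computes a function of the form $\sum_{n:\,\scope(n)=\bm X}f_n(\bm X)H_n(\bm Y)$. No node in this sum is the root, so the number of terms is at most the number of edges.
\end{proof}

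\subsection{Total Variation Distance}

\thmTV*
\begin{proof}
We use the existence of cubic expanders \citep{bollobas1988}. There is a constant $0<\gamma\le1$ such that, for every sufficiently large even $n$, some $3$-regular graph on $n$ vertices has at least $\gamma|S|$ edges leaving each vertex set $S$ with $|S|\le n/2$.

\paragraph{Choice of the Monotone Circuit} Let $n$ be the largest even integer with $4^{-n}\ge\epsilon$. Then $n\le d$, and by taking $c$ small we may assume that $n$ exceeds any given constant. Identify the vertices of such a graph with a set $\bm W$ of $n$ variables, and let $E$ be its edge set. Define
\[
r=\lfloor\gamma n/39\rfloor,\qquad N=2^r,\qquad\delta=\frac1{2N},\qquad h(\bm W)=\sum_{\{i,j\}\in E}W_iW_j,\qquad p=h^2+\delta^2.
\]
We regard $p$ as a function of $\bm V$ that is constant in the other variables. Expanding $h^2$ writes it as a mixture of $|E|^2+1=O(\log^2(1/\epsilon))$ products.

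\paragraph{Lower Bound Strategy} We will find the following kind of matrix among the values of the circuit.

\begin{lemma}\label{lem:robust}
Let $F$ be a real matrix indexed by $\bm x,\bm y\in\{0,1\}^r$ such that, for all $\bm x,\bm y$,
\[
\Big|\,|F_{\bm x\bm y}|-\sqrt{|\bm x\wedge\bm y|^2+\delta^2}\,\Big|\le\delta^2/2.
\]
Then $\rank F\ge N/(3r+4)$.
\end{lemma}
\begin{proof}
For an integer $j\ge1$ we have $0\le\sqrt{j^2+\delta^2}-j\le\delta^2/2$. We can therefore write
\[
F=A+\delta S+B,
\]
where $A$ has integer entries, the entries of $B$ are at most $\delta^2$ in absolute value, and $S_{\bm x\bm y}$ is $\pm1$ if $\bm x\wedge\bm y=\bm0$ and is zero otherwise. The matrix $S$ is nonsingular. Indeed, after complementing the column labels, its nonzero entries are exactly those with $\bm x\le\bm y$ coordinatewise, so it is triangular with nonzero diagonal.

Consider the $2^N$ vectors $\bm u^\top F$ with $\bm u\in\{0,1\}^N$. They lie in the row space of $F$ and have $\ell_\infty$ norm at most $N(r+1)$. If $\bm u\ne\bm u'$, then some entry of $(\bm u-\bm u')^\top S$ is an integer $j$ with $1\le|j|\le N$. Since $\delta\le|\delta j|\le1/2$, the number $\delta j$ is at distance at least $\delta$ from every integer. In the same entry of $(\bm u-\bm u')^\top F$, the matrix $A$ contributes an integer and $B$ contributes at most $N\delta^2=\delta/2$ in absolute value. So the $2^N$ vectors have pairwise $\ell_\infty$ distance at least $\delta/2=1/(4N)$.

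Within the row space, the open $\ell_\infty$ balls of radius $1/(8N)$ around these vectors are disjoint, and they lie in a ball of radius $N(r+1)+1/(8N)$. Comparing volumes, and using $r+1\le2^r$, we get
\[
2^N\le\big(1+8N^2(r+1)\big)^{\rank F}\le2^{(3r+4)\rank F}.\qedhere
\]
\end{proof}

\paragraph{Lower Bound} Suppose that $\mathrm{TV}(p,f_\C^2)\le\epsilon$. Let $Z=\sum_{\bm w}p(\bm w)\le3n^22^n$, and let $\tilde p$ be the normalization of $f_\C^2$. Writing $\bm u$ for assignments to $\bm V\setminus\bm W$, we have
\[
2^{n-d}\sum_{\bm u}\sum_{\bm w}\big|2^{d-n}\tilde p(\bm w,\bm u)-p(\bm w)/Z\big|\le2\epsilon.
\]
Fix $\bm u$ for which the inner sum is at most $2\epsilon$. Then a constant multiple $g$ of $f_\C(\cdot,\bm u)$ satisfies $|g^2-p|\le2\epsilon Z\le6n^22^{-n}$ at every $\bm w$. Since $\sqrt p\ge\delta$ and $\delta^3\ge2^{-n/13}/8$, for large $n$ we obtain
\begin{equation}\label{eq:pointwise}
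\big|\,|g|-\sqrt p\,\big|\le6n^22^{-n}/\delta\le\delta^2/2.
\end{equation}

Take the partition $(\bm X,\bm Y)$ given by Lemma~\ref{lem:rank}(b) for $\C$ and $\bm W$. At least $\gamma n/3$ edges of the graph cross it. Repeatedly select a crossing edge, and discard all edges that touch its endpoints or their neighbors. Each step discards at most $1+4+8=13$ edges, so we obtain an induced matching of $r$ crossing edges. Set all unmatched variables of $\bm W$ to zero. Let $\bm x$ and $\bm y$ be the values of the matched variables in $\bm X$ and $\bm Y$, listed in corresponding order. Then $h=|\bm x\wedge\bm y|$.

By \eqref{eq:pointwise}, the resulting matrix of values of $g$ satisfies Lemma~\ref{lem:robust}. Hence $2|\C|\ge2^r/(3r+4)$. As $r=\Theta(\log(1/\epsilon))$, this gives $|\C|\ge\epsilon^{-c}$ for a sufficiently small constant $c$.
\end{proof}

\subsection{Complex Parameters and Sums of Squares}

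\thmMult*
\begin{proof}
Across any partition, a mixture of $m$ products is an inner product $p(\bm x,\bm y)=\langle a(\bm x),b(\bm y)\rangle$, where $a_i$ and $b_i$ are the two factors of component $i$. Call a continuous map $a$ from a Euclidean space to $\R^m_{\ge0}$ \emph{rich} if the positive multiples of its values are dense in $\R^m_{\ge0}$.

\paragraph{Lower Bound Strategy} The first lemma turns a low-rank approximation into sparse polynomials, and the second shows that these polynomials need many monomials. We identify each real function on $\{0,1\}^m$ with its multilinear polynomial.

\begin{lemma}\label{lem:ramsey}
Let $a$ and $b$ be rich. Let $F=(F_1,\dots,F_\kappa)$ be real functions of finite rank such that, for almost every $(\bm x,\bm y)$,
\begin{equation}\label{eq:sandwich}
\langle a(\bm x),b(\bm y)\rangle\le\|F(\bm x,\bm y)\|^2\le\Lambda\langle a(\bm x),b(\bm y)\rangle.
\end{equation}
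Then there is $P:\{0,1\}^m\to\R^\kappa$ with $|\bm z|\le\|P(\bm z)\|^2\le\Lambda|\bm z|$ for all $\bm z$, such that each coordinate $P_r$ has at most $\rank F_r$ monomials.
\end{lemma}
\begin{proof}
We use the product Ramsey theorem \citep[Section 5.1]{graham1990}. Given $m$ and a number of colors, there is $T$ such that every coloring of $\binom{[T]}2^m$ is constant on $\binom{H_1}2\times\dots\times\binom{H_m}2$ for some three-element sets $H_i\subseteq[T]$.

Fix $0<\eta<1$. Partition the closed ball of radius $2\sqrt{\Lambda m}$ around the origin of $\R^\kappa$ into finitely many cells of diameter at most $\eta$. A color will be a list of $2^m$ cells. Let $T$ be given by the Ramsey theorem for this number of colors.

\emph{Choosing rows and columns.} By richness, for each $\bm j,\bm l\in[T]^m$ there are scalars $\lambda_{\bm j},\lambda'_{\bm l}>0$ and points $\bm x_{\bm j},\bm y_{\bm l}$ such that, for all $i$,
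\[
\big|\eta^{j_i}\lambda_{\bm j}\,a_i(\bm x_{\bm j})-1\big|<\eta,\qquad\big|\eta^{-l_i}\lambda'_{\bm l}\,b_i(\bm y_{\bm l})-1\big|<\eta.
\]
By continuity, each point can be moved within a small ball without violating these conditions. If we choose the points independently and uniformly from those balls, then almost surely \eqref{eq:sandwich} holds at all of the finitely many pairs $(\bm x_{\bm j},\bm y_{\bm l})$. Fix such a choice and put
\[
G(\bm j,\bm l)=\sqrt{\lambda_{\bm j}\lambda'_{\bm l}}\;F(\bm x_{\bm j},\bm y_{\bm l}).
\]
The $r$-th coordinate of $G$ is a matrix of rank at most $\rank F_r$, and
\[
(1-\eta)^2\sum_i\eta^{l_i-j_i}\le\|G(\bm j,\bm l)\|^2\le\Lambda(1+\eta)^2\sum_i\eta^{l_i-j_i}.
\]
Suppose that $j_i\le l_i$ for all $i$, and let $\bm z$ indicate the coordinates where $j_i=l_i$. Then $G(\bm j,\bm l)$ lies in the ball that we partitioned, and
\begin{equation}\label{eq:ties}
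(1-\eta)^2|\bm z|\le\|G(\bm j,\bm l)\|^2\le\Lambda(1+\eta)^2(|\bm z|+m\eta).
\end{equation}

\emph{Making the values depend only on $\bm z$.} An element of $\binom{[T]}2^m$ is a pair $(\bm j,\bm l)$ with $j_i<l_i$ for all $i$. For $\bm z\in\{0,1\}^m$, let $\bm l^{\bm z}$ be obtained from $\bm l$ by lowering $l_i$ to $j_i$ wherever $z_i=1$. Color $(\bm j,\bm l)$ by the list of cells containing the vectors $G(\bm j,\bm l^{\bm z})$, indexed by $\bm z$. Let $H_i=\{t_{i,1}<t_{i,2}<t_{i,3}\}$ be the sets given by the Ramsey theorem. Fix one pair $(\bm j,\bm l)$ in the monochromatic product, and define $P^\eta(\bm z)=G(\bm j,\bm l^{\bm z})$.

For $\bm\alpha,\bm\beta\in\{0,1\}^m$, define the row $\bm j(\bm\alpha)$ and the column $\bm l(\bm\beta)$ by
\[
j(\bm\alpha)_i=t_{i,1+\alpha_i},\qquad l(\bm\beta)_i=t_{i,3-\beta_i}.
\]
Then $j(\bm\alpha)_i\le l(\bm\beta)_i$, with equality exactly when $\alpha_i=\beta_i=1$. Raise these coordinates of $\bm l(\bm\beta)$ to $t_{i,3}$, and call the result $\tilde{\bm l}$. The pair $(\bm j(\bm\alpha),\tilde{\bm l})$ lies in the monochromatic product, and lowering $\tilde{\bm l}$ according to $\bm z=\bm\alpha\wedge\bm\beta$ returns $\bm l(\bm\beta)$. Therefore
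\begin{equation}\label{eq:and}
\big\|G(\bm j(\bm\alpha),\bm l(\bm\beta))-P^\eta(\bm\alpha\wedge\bm\beta)\big\|\le\eta.
\end{equation}

\emph{Passing to the limit.} The functions $P^\eta$ are uniformly bounded, so they converge to some $P$ along a sequence $\eta\to0$. By \eqref{eq:ties}, $|\bm z|\le\|P(\bm z)\|^2\le\Lambda|\bm z|$. By \eqref{eq:and}, the $2^m\times2^m$ matrix with entries $P_r(\bm\alpha\wedge\bm\beta)$ is a limit of matrices of rank at most $\rank F_r$. Its rank is therefore at most $\rank F_r$.

Finally, this rank equals the number of monomials of $P_r$ \citep{buhrman2001}. To see this, write $P_r(\bm z)=\sum_Sc_S\prod_{i\in S}z_i$. The matrix is then $U\,\mathrm{diag}(c_S)\,U^\top$, where $U_{\bm\alpha,S}=\prod_{i\in S}\alpha_i$ is triangular with unit diagonal.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $P:\{0,1\}^m\to\R^\kappa$ satisfy $|\bm z|\le\|P(\bm z)\|^2\le\Lambda|\bm z|$ for all $\bm z$. If its coordinates have $R$ monomials in total, then $\log_2R\ge\sqrt{m/(192\kappa\Lambda)}-1$.
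\end{lemma}
\begin{proof}
We first choose a direction in which $P$ grows. Let $\bm u$ be uniform on $\{\pm\kappa^{-1/2}\}^\kappa$, and put $\xi_i=\langle\bm u,P(\bm e_i)\rangle$, where $\bm e_i$ is the $i$-th unit vector. Then $\mathbb E\xi_i^2\ge1/\kappa$ and $\mathbb E\xi_i^4\le3(\mathbb E\xi_i^2)^2$. H\"older's inequality gives
\[
\mathbb E|\xi_i|\ge(\mathbb E\xi_i^2)^{3/2}/(\mathbb E\xi_i^4)^{1/2}\ge1/\sqrt{3\kappa}.
\]
Each $\xi_i$ is symmetric, so we can fix $\bm u$ with $\sum_i\max(\xi_i,0)\ge m/(2\sqrt{3\kappa})$. Let $I=\{i:\xi_i>0\}$, and write
\[
Q(\bm z)=\langle\bm u,P(\bm z)\rangle=\sum_Sc_S\prod_{i\in S}z_i.
\]
This polynomial has at most $R$ monomials and satisfies $Q(\bm z)^2\le\Lambda|\bm z|$. In particular, $c_\emptyset=0$ and $c_{\{i\}}=\xi_i$.

Next we remove the monomials of high degree. Let $D=\lfloor\log_2R\rfloor+1$, and let $J$ be a uniformly random subset of $I$. The probability that $J$ contains some $S$ with $c_S\ne0$ and $|S|>D$ is at most $R2^{-D-1}<1/2$. Since $J$ and $I\setminus J$ have the same distribution, with probability at least $1/2$ we have
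\[
\sum_{i\in J}\xi_i\ge\frac12\sum_{i\in I}\xi_i\ge\frac m{4\sqrt{3\kappa}}.
\]
Fix $J$ that satisfies this inequality and contains no such $S$.

The polynomial $g(t)=\sum_{S\subseteq J}c_St^{|S|}$ has degree at most $D$, with $g(0)=0$ and $g'(0)=\sum_{i\in J}\xi_i$. For $t\in[0,1]$, the value $g(t)$ is the mean of $Q(\bm z)$ when the $z_i$ with $i\in J$ are independent Bernoulli$(t)$ variables and the others are zero. By Jensen's inequality, $g(t)^2\le\Lambda mt$. Hence $\phi(s)=g(s^2)/s$ is a polynomial of degree less than $2D$, with $|\phi|\le\sqrt{\Lambda m}$ on $[-1,1]$ and $\phi'(0)=g'(0)$.

Bernstein's inequality states that every real polynomial satisfies $|\phi'(0)|\le\deg(\phi)\max_{[-1,1]}|\phi|$ \citep[Section 5.1]{borwein1995}. So $m/(4\sqrt{3\kappa})\le2D\sqrt{\Lambda m}$, which gives $D\ge\sqrt{m/(192\kappa\Lambda)}$.
\end{proof}

\paragraph{Lower Bound} In each case we find a partition across which $a$ and $b$ are rich and every $f_{\C_r}$ has complex rank at most $2|\C_r|$.

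In case (i), take $\bm X=\{V_1\}$ and apply Lemma~\ref{lem:rank}(a). The numbers $\sqrt{q_1},\dots,\sqrt{q_m}$ are linearly independent over $\Q$. By Kronecker's theorem, the line $x\mapsto(\sqrt{q_i}\,x)_i$ is dense modulo $2\pi$. The vectors $(\cos^2(\sqrt{q_i}\,x))_i$ are thus dense in $[0,1]^m$. The factor $e^{-x^2}$ is common to all components, so $a$ is rich. Setting $v_3=\dots=v_d=0$ shows that $b$ is rich too.

In case (ii), apply Lemma~\ref{lem:rank}(b) with $\bm W=\bm V$, so that $|\bm X|,|\bm Y|\ge m$. Writing $\bm\mu_i^{\bm X}$ for the restriction of $\bm\mu_i$ to $\bm X$, we have
\[
e^{\|\bm x\|^2/2}a_i(\bm x)=\exp\big(\langle\bm\mu_i^{\bm X},\bm x\rangle-\|\bm\mu_i^{\bm X}\|^2/2\big).
\]
Any $m$ columns of $(\mu_{ij})$ form, after scaling by nonzero constants, a Vandermonde matrix with distinct nodes. So $\bm x\mapsto(\langle\bm\mu_i^{\bm X},\bm x\rangle)_i$ maps onto $\R^m$, and $a$ is rich. The same argument applies to $b$.

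Now let $F$ list the real and imaginary parts of the $f_{\C_r}$, scaled by a common constant so that \eqref{eq:sandwich} holds. There are $\kappa=2k$ coordinates. The real and imaginary parts of a complex product $G(\bm X)H(\bm Y)$ each have real rank at most two. The ranks of the coordinates of $F$ therefore sum to at most $8\sum_r|\C_r|$. Lemmas~\ref{lem:ramsey} and~\ref{lem:sparse} give
\[
\log_2\Big(8\sum_r|\C_r|\Big)\ge\sqrt{\frac m{384k\Lambda}}-1,
\]
and the theorem follows because $\sqrt{384}<20$.
\end{proof}

\end{document}
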